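# Sharp worst-case rates for stochastic optimisation with one MCMC step per update. Quadratic cost in the mixing time and the role of the projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal likelihoods are often maximised by alternating one Markov transition with one projected gradient step. The error bound of De Bortoli, Durmus, Pereyra and Vidal for this scheme is quadratic in the mixing time $\tau$ and proportional to the Lipschitz constant $\Lambda$ of the kernel in the parameter. We show that this term cannot be improved. We consider convex problems with $d_\Theta\ge2$ parameters, bounded Lipschitz scores, a random starting point, and exact reversible kernels with Doeblin constant $1/\tau\le 1/2$, where $\Lambda\tau$ exceeds an absolute constant. With the best non-increasing stepsizes, the worst-case number of iterations needed to bring the averaged optimality gap below $\varepsilon\le c/\log^2(\Lambda\tau)$ is of order $\Lambda\tau^2/\varepsilon^2$. If the projection is applied lazily, as in dual averaging, the exact order becomes $\min\{\Lambda\tau^2/\varepsilon^2,\ d_\Theta\tau/\varepsilon^3\}$. In the worst case, one active constraint thus costs as much as infinitely many parameters. We also determine exactly when polynomially decreasing stepsizes give convergence for a class of slowing kernels whose modulus of continuity in the parameter is the one known for the unadjusted Langevin algorithm.

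## 1 Introduction

When a likelihood is an integral over a latent variable, its logarithmic gradient is a posterior expectation. A standard way to maximise it is to keep a Markov chain running on the latent variable and to take a stochastic gradient step after each transition. The kernel then depends on the parameter, while the parameter is driven by the chain. The usual analysis of this feedback rests on the Poisson equation and on continuity of the kernel in the parameter [3, 4, 8, 10].

De Bortoli, Durmus, Pereyra and Vidal [6] made this analysis quantitative for slowly mixing kernels, in order to cover the unadjusted Langevin kernel of their SOUL method. Suppose that the kernel mixes in $\tau=1/\gamma$ steps, has bias $\Psi$, and is $\Lambda$-Lipschitz in the parameter. For a convex objective and a constant stepsize $\delta$, [6, Theorem 4] bounds the limiting error by a multiple of
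$$\Psi+\frac{\delta}{\gamma}+\frac{\Lambda\delta}{\gamma^2}.\tag{1}$$
The last term is the price of the feedback, and it dominates the second as soon as $\Lambda\gg\gamma$. It is not obvious that it is real. It comes from differentiating the solution of the Poisson equation, and it remains large even when the posterior and the score vary slowly with the parameter.

For a chain that does not depend on the parameter, the optimal dependence on $\tau$ is linear [7]; see [13] for a recent lower bound of the same linear order. For smooth parameter-dependent kernels, Allmeier and Gast [1] compute the first-order bias of a fixed problem as $\delta\to0$. Non-smooth kernels can be handled by updating the parameter increasingly rarely [2], and the recent survey [5, Section 6.2] singles out rapidly varying kernels as a difficult regime. We know of no earlier lower bound that matches the last term of (1).

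We prove one, on genuine latent variable models with exact reversible kernels. We also show that the answer depends on how the constraint is enforced. For the projected scheme of [6], the feedback term is attained with two parameters, over the whole range in which it is below one. With lazy projection and a random start, it is capped at $(d_\Theta\delta/\gamma)^{1/2}$, and this cap is attained too. The lower bounds concern these two recursions, with deterministic non-increasing stepsizes and one transition per update. They are not oracle lower bounds, and the kernels that attain them are not Langevin kernels.

It is well known from adaptive MCMC that switching between valid kernels can destroy their invariant distribution [12]; our examples quantify this effect. Lazy projection comes from [11, 15]. Our analysis of it uses an entropy balance of the kind used for bipartite Markov systems in stochastic thermodynamics [9].

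Section 2 defines the two recursions and Section 3 constructs the worst-case models. Section 4 states the matching bounds and a consequence for SOUL. The proofs are in Appendix A.

## 2 Stochastic optimisation with one transition per update

### 2.1 Maximum marginal likelihood estimation

Let $\Theta\subset\mathbb R^{d_\Theta}$ be convex and compact, and let $\mu$ be a $\sigma$-finite measure on a Borel subset $\mathsf X$ of a Euclidean space. Let $U(\theta,x)$ be the negative complete-data log-likelihood, including any penalty. Set
$$f(\theta)=-\log\int e^{-U(\theta,x)}\mu(\mathrm dx),\qquad \pi_\theta(\mathrm dx)=e^{f(\theta)-U(\theta,x)}\mu(\mathrm dx),\qquad H_\theta=\nabla_\theta U(\theta,\cdot).$$
Throughout, $f$ and $U(\cdot,x)$ are continuously differentiable near $\Theta$, $f$ is convex, and $\nabla f(\theta)=\pi_\theta(H_\theta)$.

### 2.2 The projected and lazy recursions

Let $K_{\gamma,\theta}$ be Markov kernels, measurable in $(\theta,x)$. Given the past, draw $X_{n+1}\sim K_{\gamma_n,\theta_n}(X_n,\cdot)$. When $\gamma_n$ is constant we write $K_\theta$. The fixed batch size scheme of [6] is
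$$\theta_{n+1}=\Pi_\Theta\big[\theta_n-\delta_{n+1}H_{\theta_n}(X_{n+1})\big],\tag{P}$$
where $\Pi_\Theta$ is the Euclidean projection. The lazy scheme keeps the unprojected sum: $w_0=\theta_0$ and
$$w_{n+1}=w_n-\delta_{n+1}H_{\theta_n}(X_{n+1}),\qquad\theta_{n+1}=\Pi_\Theta[w_{n+1}].\tag{L}$$
The two coincide as long as the projection does not act. Stepsizes are called *admissible* if they are deterministic, positive, non-increasing and at most $1/4$. With $t_N=\sum_{k=1}^N\delta_k$, the error criterion of [6] and the averaged iterate are
$$\mathcal E_N=\frac1{t_N}\sum_{k=1}^N\delta_k\,\mathbb E f(\theta_k)-\min_\Theta f,\qquad\hat\theta_N=\frac1{t_N}\sum_{k=1}^N\delta_k\theta_k .$$

## 3 Worst-case models

### 3.1 A logistic location mixture

Let $q(z)=\frac14\cosh^{-2}(z/2)$ be the logistic density. Its score $-(\log q)'(z)=\tanh(z/2)$ is uniform on $[-1,1]$ under $q$. The parameter is $\theta=(u,v)\in\mathbb R\times\mathbb R^{d_v}$, and the latent variable is $x=(i,x_1,x_2)\in\{1,\dots,d_v\}\times\mathbb R^2$. For a convex $f$ given below, put
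$$U(\theta,x)=f(\theta)-\log\big\{d_v^{-1}q(x_1-u)\,q(x_2-v^i)\big\},$$
$$S_\theta(x)=(A,B)=\Big(\tanh\frac{x_1-u}2,\ \tanh\frac{x_2-v^i}2\Big).$$
Then $H_\theta(x)=\nabla f(\theta)-(A,Be_i)$, where $e_i$ is the $i$th basis vector. Under $\pi_\theta$ and given $i$, the variables $A$ and $B$ are independent and uniform on $[-1,1]$.

For $s\in[0,1]$ let $f_0(u)=su+\frac12\operatorname{dist}(u,[0,1])^2$. We use two models.

- **Interior model:** $\Theta=[-2,3]\times\{\|v\|\le1\}$ and $f=f_0(u)+\|v\|^2/2$.
- **Boundary model:** $d_v=1$, $\Theta=[-2,3]\times[0,2]$ and $f=f_0(u)+v/144$. It is used only with (P). If $d_\Theta>2$, we add coordinates on which nothing depends, ranging over a unit ball.

In both models $\|H_\theta\|\le5$, the map $\theta\mapsto H_\theta(x)$ is $2$-Lipschitz, and
$$f(\theta)-\min_\Theta f\ge s\max(u,0).\tag{2}$$
For admissible stepsizes the projection never acts on $u$. Indeed, $u\mapsto u+\delta(A-f_0'(u))$ is non-decreasing and sends $-2$ and $3$ into $[-2,3]$. In the interior model the update $v\mapsto(1-\delta)v+\delta Be_i$ preserves the unit ball, so (P) and (L) coincide there.

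### 3.2 A kernel with feedback

Let $\gamma\le1/2$, $\lambda\ge1$ and $\omega(z)=\max\{-1/6,\min(\lambda z,1/6)\}$. Let $J$ be the $2\times2$ matrix that swaps the two coordinates. The kernel $Q_\theta$ keeps $i$ and draws $(x_1',x_2')$ from the density
$$q(x_1'-u)\,q(x_2'-v^i)\,\big[1+3\,\omega(v^i)\langle S_\theta(x),JS_\theta(x')\rangle\big].$$
The bracket lies in $[0,2]$, has mean one, and is symmetric in $(x,x')$. So $Q_\theta$ is a $\pi_\theta$-reversible Markov kernel, and $Q_\theta S_\theta=\omega(v^i)JS_\theta$. Define
$$K_\theta(x,\cdot)=(1-2\gamma)\,\mathrm{Dirac}_x+\gamma\pi_\theta+\gamma Q_\theta(x,\cdot).\tag{3}$$
This kernel is reversible and $K_\theta(x,\cdot)\ge\gamma\pi_\theta$. Since $\|S_\theta\|\le\sqrt2$ and the bracket is $(6\lambda+1)$-Lipschitz in $\theta$,
$$\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_{\rm TV}\le12\gamma\lambda\|\theta-\theta'\|,\tag{4}$$
where $\|\nu\|_{\rm TV}=\sup_{|g|\le1}|\nu(g)|$.

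The mechanism is as follows. While the chain holds its state, $v^i$ drifts in the direction of $B$, so $\omega(v^i)$ becomes correlated with $B$. The next move of $Q_\theta$ gives $A$ the mean $\omega(v^i)B$, which is then positive on average. This pushes $u$ uphill, although each $K_\theta$ is exact.

**Proposition 1.** *There is an absolute constant $\eta\in(0,1/2)$ with the following property. Take admissible stepsizes and a finite interval $I$ of indices on which $\delta/2\le\delta_k\le\delta$. Suppose that $X_{k+1}$ is drawn from (3) for every $k\in I$. Put $r=\delta/\gamma$ and $T=\sum_{k\in I}\delta_k$, and assume*
$$\lambda\ge1/\eta,\qquad\lambda r\le\eta,\qquad s=\eta\lambda r,\qquad T\ge1/s+\eta^{-1}\log\lambda .$$
*In the interior model assume also $\lambda^2r\le\eta d_v$. Then, whatever happened before $I$,*
$$\sum_{k\in I}\delta_k\,\mathbb E u_k\ge T/25 .$$

*Proof.* See Appendix A.2.

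## 4 Matching convergence bounds

### 4.1 Notation and conventions

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. We write $z_\pm=\max(\pm z,0)$, and $\mathrm{KL}$ denotes relative entropy. To treat both recursions at once, set
$$D=\infty\ \text{ for (P)},\qquad D=d_\Theta\ \text{ for (L)}.$$

### 4.2 The class of problems

**A1.** $\Theta$ has diameter at most $6$ and contains a ball of radius $1$. The point $\theta_0$ is uniform on this ball, and $X_0\sim\pi_{\theta_0}$ given $\theta_0$.

**A2.** For all $x,\theta,\theta'$, we have $\|H_\theta(x)\|\le5$ and $\|H_\theta(x)-H_{\theta'}(x)\|\le2\|\theta-\theta'\|$.

**K1($\gamma$).** $K_\theta$ is $\pi_\theta$-reversible, and $K_\theta(x,\cdot)\ge\gamma\pi_\theta$ for all $x,\theta$.

**K2($\Lambda$).** $\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_{\rm TV}\le\Lambda\|\theta-\theta'\|$ for all $x,\theta,\theta'$.

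Let $\mathcal C=\mathcal C(d_\Theta,\gamma,\Lambda)$ be the class of problems and kernels satisfying these four conditions. By A2, the maps $\theta\mapsto\log(\mathrm d\pi_\theta/\mathrm d\mu)$ and $\nabla f$ are Lipschitz with absolute constants. Members of $\mathcal C$ satisfy the ergodicity and continuity hypotheses of [6], with a constant drift function and $\Psi=0$. The models of Section 3 belong to $\mathcal C$ when $12\gamma\lambda\le\Lambda$.

### 4.3 Main results

In the next two theorems $d_\Theta\ge2$, $\gamma\le1/2$ and $\Lambda\ge C_0\gamma$, where $C_0=12/\eta$ is absolute.

**Theorem 2 (Constant stepsize).** *For $\delta_n\equiv\delta\le1/4$ and either recursion,*
$$\sup_{\mathcal C}\ \limsup_{N\to\infty}\mathcal E_N\ \asymp\ \min\Big\{1,\ \frac{\Lambda\delta}{\gamma^2},\ \Big(\frac{D\delta}{\gamma}\Big)^{1/2}\Big\}.$$
*If $\delta\le\eta^3\gamma$, the lower bound also holds for $\liminf_N\mathbb Ef(\hat\theta_N)-\min_\Theta f$.*

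*Proof.* See Appendix A.5.

So the last term of (1) is exact for (P), and averaging the iterates does not remove it. The lower bound for (L) uses problems on which the projection never acts. Hence, even without an active constraint, that term admits no dimension-free improvement.

**Theorem 3 (Best stepsizes).** *Let $\ell=\log(\Lambda/\gamma)$ and*
$$\mathcal R_N=\min\Big\{\Big(\frac{\Lambda}{N\gamma^2}\Big)^{1/2},\ \Big(\frac{D}{N\gamma}\Big)^{1/3}\Big\}.$$
*For every $N\ge1$ and either recursion,*
$$c\min\{\ell^{-2},\mathcal R_N\}\ \le\ \inf_{(\delta_k)\ \rm admissible}\ \sup_{\mathcal C}\ \mathcal E_N\ \le\ C\,\mathcal R_N .$$

*Proof.* See Appendix A.6.

With $\tau=1/\gamma$ and $\varepsilon\le c\ell^{-2}$, the worst-case iteration complexity is therefore of order $\Lambda\tau^2/\varepsilon^2$ for (P). For (L) it is of order $\min\{\Lambda\tau^2/\varepsilon^2,d_\Theta\tau/\varepsilon^3\}$. For fixed $\Lambda$, $d_\Theta$ and $\varepsilon$, the lazy scheme needs $O(\tau)$ iterations, whereas the projected scheme needs at least $c\Lambda\tau^2/\varepsilon^2$ throughout the stated range.

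We now let $\gamma_n$ decrease, as in SOUL. For the Langevin kernel, [6, Theorem 6] gives a Lipschitz constant of order $\gamma^{1/2}$ in the parameter. Accordingly, call a family $\{K_{\gamma,\theta}:\gamma\le1/4\}$ *regular* if it satisfies K1($\gamma$) for each $\gamma$ and, for some $C_K$ and all $\gamma\le\gamma'$,
$$\|K_{\gamma,\theta}(x,\cdot)-K_{\gamma',\theta'}(x,\cdot)\|_{\rm TV}\le C_K\big\{\gamma'-\gamma+\gamma^{1/2}\|\theta-\theta'\|\big\}.$$
Up to constants, these moduli are no larger than those of [6, Theorem 6].

**Theorem 4 (Slowing kernels).** *Let $d_\Theta\ge2$, $0<b<a<1$, $\delta_n=n^{-a}/4$ and $\gamma_n=(n+1)^{-b}/4$. Consider problems satisfying A1 and A2, with a regular family of kernels.*

*(a) If $b<2a/3$, then $\mathcal E_N\to0$ for (P) on every such problem.*

*(b) If $b\ge2a/3$, there is such a problem on which $\liminf_N\mathcal E_N>0$ for (P).*

*(c) For (L), $\mathcal E_N\to0$ on every such problem.*

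*Proof.* See Appendix A.7.

The failure in (b) occurs although $\delta_n/\gamma_n\to0$ and the kernels are unbiased. Any proof that SOUL converges in that range must therefore use more about the Langevin kernel than the ergodicity and continuity estimates of [6].

### 4.4 Application to SOUL

Our upper bound for (L) also covers unbounded scores and biased kernels, under the following condition.

**K3.** There are $\kappa>0$ and a function $\Psi$ such that, for all $\gamma$, $\theta$ and probability measures $\nu$,
$$(1+\kappa\gamma)\,\mathrm{KL}(\nu K_{\gamma,\theta}|\pi_\theta)\le\mathrm{KL}(\nu|\pi_\theta)+\kappa\gamma\Psi(\gamma)^2 .$$

Under K1($\gamma$), convexity and data processing give $\mathrm{KL}(\nu K_\theta|\pi_\theta)\le(1-\gamma)\mathrm{KL}(\nu|\pi_\theta)$. Thus K3 holds with $\kappa=1$ and $\Psi=0$.

Fix $\theta_c\in\Theta$. Let $m$ be the probability measure on $\mathbb R^{d_\Theta}\times\mathsf X$ proportional to $e^{-d_\Theta\|w-\theta_c\|}\mathrm dw\,\pi_{\Pi_\Theta w}(\mathrm dx)$.

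**Proposition 5 (Lazy projection).** *Let $\Theta$ have diameter $M$, and run (L) from $\theta_0\in\Theta$. Assume K3 and the following.*

- *$\|H_\theta\|\le V^{1/2}$ for some $V\ge1$, with $\mathbb EV(X_n)\le\bar V$ and $\pi_\theta(V)\le\bar V$ for all $n,\theta$.*
- *$\theta\mapsto H_\theta(x)$ is $L_H$-Lipschitz for all $x$, and $\delta_nL_H\le1/2$ for all $n$.*
- *$\mathcal K_0=\mathrm{KL}(\mathrm{Law}(\theta_0,X_0)|m)$ is finite.*

*Put $C_\Theta=\bar V\{(2L_H+1)d_\Theta+1+\bar V^{1/2}\}$ and $r_n=\delta_{n+1}/(\kappa\gamma_n)$. Let $\beta_n\ge\{C_\Theta r_n+\Psi(\gamma_n)^2\}^{1/2}$ be such that $r_n/\beta_n$ is non-increasing. Then*
$$t_N\mathcal E_N\le\frac{M^2}2+M\bar V^{1/2}\Big\{\frac{r_0}{\beta_0}\mathcal K_0+2\sum_{n=0}^{N-1}\delta_{n+1}\beta_n\Big\}+\frac32\bar V\sum_{n=1}^N\delta_n^2 .$$

*Proof.* See Appendix A.4.

Suppose now that $\mu$ is Lebesgue measure on $\mathbb R^d$ and that each $U(\theta,\cdot)$ is $C^2$ with $L$-Lipschitz gradient. Suppose also that each $\pi_\theta$ satisfies a log-Sobolev inequality with constant $\alpha\le L$. For the unadjusted Langevin kernel with step $\gamma\le\alpha/(4L^2)$, [14, Lemma 3] states that
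$$\mathrm{KL}(\nu K_{\gamma,\theta}|\pi_\theta)\le e^{-\alpha\gamma}\mathrm{KL}(\nu|\pi_\theta)+6\gamma^2dL^2 .$$
So K3 holds with $\kappa=\alpha$ and $\Psi(\gamma)^2=8\gamma dL^2/\alpha$.

Take $\delta_n\propto n^{-a}$, $\gamma_n\propto(n+1)^{-b}$ and $\beta_n\propto(n+1)^{-\min(a-b,b)/2}$. Under the remaining assumptions of Proposition 5, lazy SOUL then has $\mathcal E_N\to0$ whenever $0<b<a\le1$. Moreover, $\mathcal E_N=O(1/t_N)$, with a problem-dependent constant, whenever
$$2(1-a)<b<3a-2 .$$
This window is non-empty for $a>4/5$. The window obtained in [6] for (P), under different assumptions, requires $a>5/6$.

## A Postponed proofs

### A.1 An averaging lemma

Let $I$ be a finite interval of positive indices on which the stepsizes are non-increasing and at most $\delta$. Write
$$r=\delta/\gamma,\qquad T=\sum_{k\in I}\delta_k,\qquad\operatorname{av}[Y_k]=\frac1T\sum_{k\in I}\delta_k\,\mathbb EY_k .$$

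**Lemma 6.** *Suppose that $X_{k+1}\sim K_{\theta_k}(X_k,\cdot)$ for $k\in I$, and that $\gamma g_\theta=\hat g_\theta-K_\theta\hat g_\theta$ with $\hat g$ bounded. Then*
$$\operatorname{av}[g_{\theta_k}(X_k)]=\gamma^{-1}\operatorname{av}\big[\hat g_{\theta_k}(X_k)-\hat g_{\theta_{k-1}}(X_k)\big]+O(\|\hat g\|_\infty r/T).$$

*Proof.* Let $G_k=\mathbb E\hat g_{\theta_{k-1}}(X_k)$. The Markov property gives
$$\gamma\,\mathbb Eg_{\theta_k}(X_k)=\mathbb E\big[\hat g_{\theta_k}(X_k)-\hat g_{\theta_{k-1}}(X_k)\big]+G_k-G_{k+1}.\tag{5}$$
Summation by parts bounds $|\sum_I\delta_k(G_k-G_{k+1})|$ by $2\delta\|\hat g\|_\infty$. ∎

Under A2 we have $\|\theta_k-\theta_{k-1}\|\le5\delta_k$. So if $T\ge1$ and $\hat g$ is $O(1)$ and $L$-Lipschitz in $\theta$ with $L\ge1$, the right-hand side in Lemma 6 is $O(Lr)$.

### A.2 Proof of Proposition 1

In this proof the implicit constants do not depend on $\eta$. The hypotheses give $\delta\le r\le s$, $1/T\le s\le\eta^2$ and $\lambda\delta\le\eta$. Let $i_k$ be the index component of $X_k$, and set
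$$S_k=(A_k,B_k)=S_{\theta_{k-1}}(X_k),\qquad\xi_k=v_{k-1}^{i_k},\qquad\xi_k'=v_k^{i_k},\qquad z_k=\min(1,\lambda|\xi_k|).$$
Note that $|\xi_k'-\xi_k|\le2\delta_k$.

**Step 1: the feedback term.** Let $P(\omega)=(2\,\mathrm{Id}-\omega J)^{-1}$ and
$$F_k=(F_k^1,F_k^2)=\gamma^{-1}\big\{P(\omega(\xi_k'))-P(\omega(\xi_k))\big\}S_k .$$
Then $\|F_k\|=O(\lambda r)$. Let $\chi(\theta,i)\in\mathbb R^2$ have norm at most $3$ and be $L$-Lipschitz in $\theta$, with $L\ge1$. Take
$$\hat g_\theta(x)=\langle\chi(\theta,i),P(\omega(v^i))S_\theta(x)\rangle .$$
We have $\pi_\theta(\hat g_\theta)=0$, and $Q_\theta$ keeps $i$. Hence (3) gives $\hat g_\theta-K_\theta\hat g_\theta=\gamma\langle\chi,S_\theta\rangle$.

Apply Lemma 6. Replacing $\theta_k$ by $\theta_{k-1}$ in $\chi$ and in $S_\theta$ changes each term by $O(Lr)$, so
$$\operatorname{av}\big[\langle\chi(\theta_{k-1},i_k),S_k\rangle\big]=\operatorname{av}\big[\langle\chi(\theta_{k-1},i_k),F_k\rangle\big]+O(Lr).\tag{6}$$
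In particular, both sides are $O(\lambda r)$ when $L\le\lambda$.

**Step 2: the active coordinate is usually small.** We claim that
$$\operatorname{av}[z_k]=O(\eta^{1/2}).\tag{7}$$

*Boundary model.* Let $\psi(0)=0$ and $\psi'(z)=\max\{-1,\min(\lambda z,1)\}$. Projection onto $[0,2]$ does not increase $\psi$, so
$$\psi(v_k)\le\psi(v_{k-1})+\delta_k\psi'(v_{k-1})(B_k-1/144)+2\lambda\delta_k^2 .$$
Here $\psi'(v_{k-1})=z_k$ and $0\le\psi\le2$ on $[0,2]$. Sum over $I$ and use (6) with $\chi=(0,\psi'(v))$. This gives $\operatorname{av}[z_k]=O(1/T+\lambda r)=O(\eta)$.

*Interior model.* Let
$$\psi(z)=\tfrac12\log(1+\lambda^2z^2),\qquad\zeta(z)=z\psi'(z)=\frac{\lambda^2z^2}{1+\lambda^2z^2}.$$
Write $\bar\psi(v)$ and $\bar\zeta(v)$ for their means over the $d_v$ coordinates. Since $|\psi''|\le\lambda^2$,
$$\bar\psi(v_k)\le\bar\psi(v_{k-1})+\delta_k\big\{d_v^{-1}\psi'(\xi_k)B_k-\bar\zeta(v_{k-1})\big\}+2\lambda^2\delta_k^2/d_v .$$
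The function $\psi'/\lambda$ is bounded by $1/2$ and $\lambda$-Lipschitz, so (6) gives $\operatorname{av}[\psi'(\xi_k)B_k]=O(\lambda^2r)$. Also $0\le\bar\psi\le2\log\lambda$ on the unit ball. Therefore
$$\operatorname{av}[\bar\zeta(v_{k-1})]=O\big(T^{-1}\log\lambda+\lambda^2r/d_v\big)=O(\eta).$$
Now take $\hat g_\theta(x)=\zeta(v^i)$. It is $\lambda$-Lipschitz and satisfies $\hat g_\theta-K_\theta\hat g_\theta=\gamma\{\zeta(v^i)-\bar\zeta(v)\}$. By Lemma 6,
$$\operatorname{av}[\zeta(\xi_k)]=\operatorname{av}[\bar\zeta(v_{k-1})]+O(\lambda r)=O(\eta).$$
As $z_k^2\le2\zeta(\xi_k)$, the Cauchy–Schwarz inequality proves (7).

**Step 3: the feedback has a sign.** We have $P'=PJP=J/4+O(|\omega|)$. If $z_k+2\lambda\delta\le1/6$, then $\omega$ is linear between $\xi_k$ and $\xi_k'$, and $|\omega|\le z_k+2\lambda\delta$ there. Hence
$$F_k^1=\frac{\lambda}{4\gamma}(\xi_k'-\xi_k)B_k+O\big(\lambda r(z_k+\lambda\delta)\big).$$
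This also holds when $z_k+2\lambda\delta>1/6$, because every term is then $O(\lambda r)$. Next,
$$(\xi_k'-\xi_k)B_k\ge\delta_k\big\{(B_k)_+^2-1/144-3z_k\big\}.$$
In the interior model, the left-hand side equals $\delta_k(B_k^2-\xi_kB_k)$ and $|\xi_k|\le z_k$. In the boundary model there are three cases.

- If $B_k\le0$, then $\xi_k'\le\xi_k$, so the left-hand side is non-negative.
- If $B_k>0$ and $\xi_k\le1$, then $\xi_k'-\xi_k\ge\delta_k(B_k-1/144)$.
- If $\xi_k>1$, then $z_k=1$ and the bound is trivial.

Using $\delta/2\le\delta_k\le\delta$, we obtain
$$F_k^1\ge\frac{\lambda r}4\Big\{\frac12(B_k)_+^2-\frac1{144}-C(z_k+\lambda\delta)\Big\}.\tag{8}$$
Finally, take $\hat g_\theta=B_+^2$, whose mean under $\pi_\theta$ is $1/6$. By (3), $\hat g_\theta-K_\theta\hat g_\theta\le\gamma(2\hat g_\theta-1/6)$. Lemma 6 yields
$$\operatorname{av}[(B_k)_+^2]\ge1/12-O(r).\tag{9}$$

**Step 4: the first coordinate is displaced.** Let $\Phi(u)=\frac12(1-u)_+^2$ and $W_k=(1-u_{k-1})_+\in[0,3]$. Then
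$$\Phi(u_k)\le\Phi(u_{k-1})-\delta_kW_k\{A_k-f_0'(u_{k-1})\}+C\delta_k^2,\qquad W_kf_0'(u_{k-1})\le3s-(u_{k-1})_- .$$
Sum over $I$ and apply (6) with $\chi=((1-u)_+,0)$ and $L=1$:
$$\operatorname{av}[W_kF_k^1]+\operatorname{av}[(u_{k-1})_-]\le C(s+1/T+r)\le C\eta\lambda r .\tag{10}$$
Since $F_k^1=O(\lambda r)$, this first shows that $\operatorname{av}[(u_{k-1})_-]=O(\eta)$.

Moreover, $W_k(B_k)_+^2\ge(B_k)_+^2-(u_{k-1})_+$. Multiply (8) by $W_k$ and use (7), (9) and (10):
$$\frac1{24}-\frac12\operatorname{av}[(u_{k-1})_+]-\frac1{48}\le C\eta^{1/2}.$$
Since $|u_k-u_{k-1}|\le5\delta$, we conclude that $\operatorname{av}[u_k]\ge1/24-O(\eta^{1/2})$. This is at least $1/25$ for a small enough absolute $\eta$. ∎

From now on $\eta$ is fixed, and constants may depend on it.

### A.3 Two elementary problems

**Lemma 7.** *Let $\gamma\le1/2$ and $\Lambda\ge\gamma$. For admissible stepsizes and either recursion, the following hold.*

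*(a) For each $N$, some problem in $\mathcal C$ has $\mathcal E_N\ge\frac14\min(1,1/t_N)$.*

*(b) Some problem in $\mathcal C$ has $\mathcal E_n\ge c$ for every $n$ with $t_n\ge2$ and $\delta_n\ge\eta^3\gamma/2$.*

*Proof.* (a) Let $\mathsf X$ be a single point and $\Theta$ the centred ball of radius $2$. Start in the centred unit ball, and take $f(\theta)=s\theta^1$ with $s=\frac12\min(1,1/t_N)$. Then $\|\theta_k\|\le3/2$ for $k\le N$, so $f(\theta_k)-\min f\ge s/2$.

(b) Let $\Theta$ be the unit ball, $f=\|\theta\|^2/2$ and $\pi_\theta(\mathrm dx)=q(x-\theta^1)\mathrm dx$. At each step the chain is refreshed from $\pi_\theta$ with probability $\gamma$, and otherwise stays put. The projection never acts, and
$$\theta_k^1=(1-\delta_k)\theta_{k-1}^1+\delta_k\tanh\{(X_k-\theta_{k-1}^1)/2\}.$$
Let $h=\lceil1/\gamma\rceil$ and $k\le n$.

Suppose that $k\ge2h$. With probability at least $c$, the last refreshment up to time $k$ occurs at some $j\in(k-2h,k-h]$. Given the refreshment times, with probability at least $c$ the logistic variable $X_j-\theta_{j-1}^1$ has modulus at least $3$ and the sign of $\theta_{j-1}^1$. On this event the hyperbolic tangent keeps that sign, with modulus at least $\tanh1$, from time $j$ to time $k$. Hence
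$$|\theta_k^1|\ge\tanh(1)\Big\{1-\prod_{l=j}^k(1-\delta_l)\Big\}\ge c .$$

If $k<2h$, there is no refreshment up to time $k$ with probability at least $c$. The same argument applied to $X_0-\theta_0^1$ gives $|\theta_k^1|\ge c\min(1,t_k)$ with probability at least $c$.

Thus $\mathbb Ef(\theta_k)\ge c$ whenever $t_k\ge1$. These indices carry weight at least $t_n-1\ge t_n/2$. ∎

### A.4 Upper bounds and proof of Proposition 5

Let $\theta^\star$ minimise $f$ on $\Theta$, and put $g_\theta(x)=\langle H_\theta(x)-\nabla f(\theta),\theta-\theta^\star\rangle$. Both recursions satisfy, pathwise,
$$\sum_{k=1}^N\delta_k\langle H_{\theta_{k-1}}(X_k),\theta_{k-1}-\theta^\star\rangle\le\frac{M^2}2+\frac12\sum_{k=1}^N\delta_k^2\|H_{\theta_{k-1}}(X_k)\|^2 .$$
For (P), expand $\|\theta_k-\theta^\star\|^2$. For (L), use the function $w\mapsto\frac12\|w-\theta^\star\|^2-\frac12\|w-\Pi_\Theta w\|^2$. It is non-negative, and its gradient $\Pi_\Theta w-\theta^\star$ is $1$-Lipschitz.

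Under the moment bounds of Proposition 5, which hold in $\mathcal C$ with $V\equiv\bar V=25$, we have $\mathbb E|f(\theta_k)-f(\theta_{k-1})|\le\bar V\delta_k$. Convexity then gives
$$t_N\mathcal E_N\le\frac{M^2}2+\frac32\bar V\sum_{k=1}^N\delta_k^2-\sum_{k=1}^N\delta_k\,\mathbb Eg_{\theta_{k-1}}(X_k).\tag{11}$$

**The Poisson bound.** This is the argument of [6], specialised to $\mathcal C$ and valid for both recursions. The function $g$ is bounded and Lipschitz in $\theta$ with absolute constants, and $\pi_\theta(g_\theta)=0$. Write $K_\theta=\gamma\pi_\theta+R_\theta$, where $R_\theta$ is a non-negative kernel of mass $1-\gamma$.

The function $\hat g_\theta=\gamma(\mathrm{Id}-R_\theta)^{-1}g_\theta$ is $O(1)$ and $\pi_\theta$-centred, and it solves $\hat g_\theta-K_\theta\hat g_\theta=\gamma g_\theta$. By the resolvent identity it is $O(1+\Lambda/\gamma)$-Lipschitz in $\theta$. For a constant stepsize $\delta\le\gamma$ and $\Lambda\ge\gamma$, Lemma 6 and (11) give
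$$\mathcal E_N\le C\Big\{\frac1{N\delta}+\frac{\Lambda\delta}{\gamma^2}\Big\}.\tag{12}$$

**Proof of Proposition 5.** Define
$$\mathcal K_n=\mathrm{KL}(\mathrm{Law}(w_n,X_n)|m),\qquad\mathcal K_n'=\mathrm{KL}(\mathrm{Law}(w_n,X_{n+1})|m),$$
$$h_n^2=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_{n+1}|w_n)\,|\,\pi_{\theta_n}).$$
The Markov transition leaves $w_n$ unchanged. The chain rule, with K3 applied conditionally on $w_n$, gives
$$\mathcal K_n'+\kappa\gamma_nh_n^2\le\mathcal K_n+\kappa\gamma_n\Psi(\gamma_n)^2 .\tag{13}$$

Write $\delta=\delta_{n+1}$. The parameter update is $\Gamma(w,x)=(w-\delta H_{\Pi_\Theta w}(x),x)$. For fixed $x$ it is a bijection in $w$, whose inverse has Lipschitz constant at most $(1-\delta L_H)^{-1}\le e^{2\delta L_H}$. This property fails for (P).

We have $\|\nabla_\theta\log(\mathrm d\pi_\theta/\mathrm d\mu)\|\le V^{1/2}+\bar V^{1/2}$. So the logarithm of the density of $m$ changes under $\Gamma$ by at most $\delta(d_\Theta+1+\bar V^{1/2})V(x)$. Consequently, for every bounded $\varphi$,
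$$m\big(\exp\{\varphi\circ\Gamma-\delta C_\Theta V/\bar V\}\big)\le m(e^\varphi).$$
The Donsker–Varadhan inequality for the law of $(w_n,X_{n+1})$ then shows that
$$\mathbb E\varphi(w_{n+1},X_{n+1})-\log m(e^\varphi)\le\mathcal K_n'+C_\Theta\delta .$$
Taking the supremum over $\varphi$ gives $\mathcal K_{n+1}\le\mathcal K_n'+C_\Theta\delta_{n+1}$. With (13), all these entropies are finite and
$$\kappa\gamma_nh_n^2\le\mathcal K_n-\mathcal K_{n+1}+\kappa\gamma_n\beta_n^2 .$$
Therefore
$$\delta_{n+1}h_n\le\frac{\delta_{n+1}}2\Big(\frac{h_n^2}{\beta_n}+\beta_n\Big)\le\frac{r_n}{2\beta_n}(\mathcal K_n-\mathcal K_{n+1})+\delta_{n+1}\beta_n .$$
Since $\mathcal K_n\ge0$ and $r_n/\beta_n$ is non-increasing, the first terms on the right sum to at most $r_0\mathcal K_0/(2\beta_0)$.

Finally, the Cauchy–Schwarz inequality and the bound of the squared Hellinger distance by $\mathrm{KL}$ give
$$|\nu-\pi|(V^{1/2})\le\{2(\nu+\pi)(V)\,\mathrm{KL}(\nu|\pi)\}^{1/2}.$$
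Conditioning on $w_n$, we get $|\mathbb Eg_{\theta_n}(X_{n+1})|\le2M\bar V^{1/2}h_n$. Substitution in (11) completes the proof. ∎

In $\mathcal C$, let $\theta_c$ be the centre of the ball in A1. The integral of $e^{-d_\Theta\|w\|}$ is $d_\Theta!/d_\Theta^{d_\Theta}\le1$ times the volume of the unit ball, so $\mathcal K_0\le d_\Theta$. Also $C_\Theta\asymp d_\Theta$. For (L) with a constant stepsize $\delta\le\min(1/4,\gamma/d_\Theta)$, Proposition 5 thus gives
$$\mathcal E_N\le C\Big\{\frac1{N\delta}+\Big(\frac{d_\Theta\delta}{\gamma}\Big)^{1/2}\Big\}.\tag{14}$$

### A.5 Proof of Theorem 2

The upper bound follows from (12), (14) and the trivial bound $\mathcal E_N\le30$.

For the lower bound, use the boundary model for (P), with $D'=\infty$. For (L), use the interior model with $D'=d_v=d_\Theta-1$. Put $\bar\lambda=\Lambda/(12\gamma)\ge1/\eta$ and
$$\phi(r)=\min\{\eta,\ \bar\lambda r,\ (\eta D'r)^{1/2}\}.$$
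For $r\le\eta^3$, choose
$$\lambda=\phi(r)/r,\qquad s=\eta\phi(r).\tag{15}$$
By (4) this problem lies in $\mathcal C$. It satisfies every hypothesis of Proposition 1 except possibly the one on $T$.

If $r=\delta/\gamma\le\eta^3$, take $I=\{1,\dots,N\}$ with $N$ large. By Proposition 1 and (2), both $\mathcal E_N$ and $\mathbb Ef(\hat\theta_N)-\min f$ are at least $\eta\phi(r)/25$, which has the required order. If $r>\eta^3$, apply Lemma 7(b). ∎

### A.6 Proof of Theorem 3

If $\mathcal R_N\le1$, the upper bound follows from (12) or (14) with the admissible constant stepsize $1/(N\mathcal R_N)$. Otherwise it is trivial.

For the lower bound, fix admissible stepsizes, and write $t=t_N$ and $\mathcal W=\sup_{\mathcal C}\mathcal E_N$. By Lemma 7(a) we may assume that $t\ge C_1\ell^2$ for a large absolute $C_1$. The same lemma then gives $\mathcal W\ge1/(4t)$.

Let $r_*=t/(2N\gamma)$. The indices with $\delta_k/\gamma\le r_*$ carry weight at most $t/2$. Among the others, call $k$ *large* if $\delta_k/\gamma>\eta^3/2$. Divide the remaining indices into intervals $I_j$, $j\ge1$, on which $\delta_k/\gamma\in(\rho_j/2,\rho_j]$, where $\rho_j=2^jr_*$. Let $T_j$ be the weight of $I_j$.

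A non-empty $I_j$ has $\rho_j\le\eta^3$. Call it *high* if $\phi(\rho_j)\ge\eta/\ell$, and *low* otherwise. Take the parameters (15) with $r=\rho_j$, and note that $\log\lambda\le\ell$. Proposition 1 and (2) show that
$$T_j\ge\frac1{\eta\phi(\rho_j)}+\frac\ell\eta\quad\Longrightarrow\quad\mathcal W\ge\frac{\eta\phi(\rho_j)T_j}{25\,t}.\tag{16}$$
One of the three groups of indices carries weight at least $t/6$.

*Large indices.* They form an initial segment, so Lemma 7(b) gives $\mathcal W\ge c$.

*High intervals.* These have $\eta/(\ell\bar\lambda)\le\rho_j\le1$, so there are at most $C\ell$ of them. One has $T_j\ge ct/\ell\ge cC_1\ell$. For $C_1$ large enough, (16) applies and gives $\mathcal W\ge c\ell^{-2}$.

*Low intervals.* Since $\sum_{j\ge1}2^{-j/2}<3$, one of them has $T_j\ge2^{-j/2}t/18$. As $\phi(\rho_j)<\eta$, the first entry of the minimum defining $\phi$ is inactive up to $\rho_j$. Hence $\phi(\rho_j)\ge2^{j/2}\phi(r_*)$, and
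$$\eta\phi(\rho_j)T_j\ge\eta\phi(r_*)t/18 .$$
For a low interval, the hypothesis of (16) follows from $\eta\phi(\rho_j)T_j\ge2$. So if $\eta\phi(r_*)t\ge36$, then (16) gives $\mathcal W\ge c\phi(r_*)$. If not, the same conclusion follows from $\mathcal W\ge1/(4t)$. In both cases
$$\mathcal W\ge c\max\Big\{\frac1t,\ \min\Big[\frac{\Lambda t}{N\gamma^2},\Big(\frac{D't}{N\gamma}\Big)^{1/2}\Big]\Big\}\ge c\,\mathcal R_N ,$$
where the last step minimises over $t$ and uses $D'\ge D/2$. ∎

### A.7 Proof of Theorem 4

Constants in this proof may depend on $a$, $b$ and the problem.

(a) With the notation of Appendix A.4, let $R_{\gamma,\theta}=K_{\gamma,\theta}-\gamma\pi_\theta$ and $\hat g_{k,\theta}=(\mathrm{Id}-R_{\gamma_k,\theta})^{-1}g_\theta$. Then $\|\hat g_{k,\theta}\|_\infty\le C/\gamma_k$. As in (5),
$$\mathbb Eg_{\theta_k}(X_k)=\mathbb E\big[\hat g_{k,\theta_k}(X_k)-\hat g_{k-1,\theta_{k-1}}(X_k)\big]+G_k-G_{k+1},\qquad|G_k|\le Ck^b .$$
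By the resolvent identity, the first term on the right is at most
$$C\gamma_k^{-2}\big\{\gamma_{k-1}-\gamma_k+\gamma_k^{1/2}\delta_k\big\}\le C\big(k^{b-1}+k^{3b/2-a}\big)$$
in absolute value, and this tends to zero. Since $b<a$, summation by parts shows that $\sum_{k\le N}\delta_k(G_k-G_{k+1})$ is bounded. Now (11) gives $\mathcal E_N\to0$.

(b) Use the boundary model with $s=\eta^2$. For $j\ge1$, let $\bar\gamma_j=4^{-j}$, and let $n_j$ be the first $n\ge0$ with $\gamma_n\le\bar\gamma_j$. Put
$$\rho_j=\delta_{n_j+1}/\bar\gamma_j,\qquad\lambda_j=\max(1,\eta/\rho_j).$$
Let $K^{(j)}_\theta$ be the kernel (3) with parameters $(\bar\gamma_j,\lambda_j)$. Set $K_{\gamma,\theta}=K^{(j)}_\theta$ for $\gamma\in[\bar\gamma_j/2,\bar\gamma_j]$, and interpolate linearly in $\gamma$ between these intervals.

This family satisfies K1($\gamma$). It is Lipschitz in $\gamma$, because $K^{(j)}_\theta$ is within $4\bar\gamma_j$ of the identity in total variation. For large $j$, (4) bounds the Lipschitz constant of $K^{(j)}_\theta$ in $\theta$ by
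$$12\bar\gamma_j\lambda_j\le Cn_j^{a-2b}\le Cn_j^{-b/2}\le C\bar\gamma_j^{1/2},$$
where we used $a\le3b/2$. So the family is regular.

Let $I_j=\{n_j+1,\dots,2n_j\}$. For large $j$ and $k\in I_j$, we have $\gamma_k\in[\bar\gamma_j/2,\bar\gamma_j]$ and $\delta_k\ge\delta_{n_j+1}/2$. Moreover $\lambda_j\rho_j=\eta$ and $\lambda_j\to\infty$, while the weight of $I_j$ is at least $cn_j^{1-a}$, which dominates $\log\lambda_j$. Proposition 1 and (2) give
$$t_N\mathcal E_N\ge cn_j^{1-a}\qquad\text{for }N\ge2n_j .$$
Since $n_{j+1}/n_j$ is bounded for large $j$ and $t_N\le CN^{1-a}$, we obtain $\liminf_N\mathcal E_N>0$.

(c) Apply Proposition 5 with $\kappa=1$, $\Psi=0$, $r_n=(n+1)^{b-a}$ and $\beta_n=(C_\Theta r_n)^{1/2}$. Since $\beta_n\to0$, $\delta_n\to0$ and $t_N\to\infty$, we get $\mathcal E_N\to0$. ∎
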